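\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{When is multi-task learning asymptotically useless?\\
Learning curves for log-concave priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Gaussian process prior, examples from imperfectly correlated tasks are predicted to be asymptotically useless for learning a smooth function. We determine when this holds for \emph{every} log-concave prior with the same covariance, allowing the number of tasks, their correlations and their sample sizes to vary with the number $m$ of examples for the task of interest. The answer is governed by a Hirsch index: the largest $h$ such that the inter-task covariance matrix, weighted by sample sizes, has $h$ eigenvalues of size at least $h$. Multi-task learning is asymptotically useless for all such priors if and only if $h=m^{o(1)}$. Beyond this threshold some priors give a gain, even with uncorrelated tasks. For $T$ equicorrelated tasks with $\bar n$ examples per auxiliary task we find the best gain exactly: the Bayes error can be multiplied by $(1-\log\min(T,\bar n)/\log m)_+^p$ and asymptotically by nothing smaller. The exponent $p$ depends only on the kernel spectrum; for the squared exponential kernel with Gaussian inputs it is the input dimension.
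\end{abstract}

\section{Introduction and motivation}

How much can examples from other tasks lower the error on a task we care about? For Gaussian process (GP) regression this can be studied through the learning curve, the average Bayes error as a function of sample size. Building on the single-task theory \cite{OV,SH}, Chai \cite{Chai} bounded the curve for two tasks, and Ashton and Sollich \cite{AS} derived an approximation for any number. It led them to a striking prediction: for smooth kernels, the ratio of multi-task to single-task error tends to one unless tasks are fully correlated. This \emph{asymptotic uselessness} has since been described as commonly accepted \cite{YLL}.

A Gaussian prior, however, allows only linear relations between tasks. Is uselessness a fact about smooth functions, or a consequence of this restriction? Some condition on the prior is needed for a meaningful answer. If $f_2=\pm f_1$ with a random sign, for instance, the tasks are uncorrelated, yet their data can be pooled once the sign is learned. We take the condition to be \emph{log-concavity}. It admits priors built from convex penalties and convex constraints, and it allows one task to be almost a nonlinear function of the others.

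We find that uselessness is universal in this class up to a sharp threshold. Let $D$ be the inter-task covariance and $\Gamma={\rm diag}(n_1,\dots,n_T)$ the matrix of sample sizes, with $m=n_1$. Let $\delta_1\ge\delta_2\ge\dots$ be the eigenvalues of $\Gamma^{1/2}D\Gamma^{1/2}$, continued by zeros. Up to scaling, these also control the Gaussian asymptotics in \cite{AS}. Put
\begin{equation}
h=\max\{j:\delta_j\ge j\},\qquad J=\min_{j\ge1}\,j(1+\delta_{j+1}),
\label{hJ}
\end{equation}
so that $h\le J\le h(h+2)$. We prove that the smallest error ratio $r$ over all log-concave priors obeys
\begin{equation}
\Big(1-\frac{\log J}{\log m}\Big)_+^p-o(1)\ \le\ r\ \le\
\Big(1-\frac{\log h}{\log m}\Big)_+^p+o(1).
\label{main}
\end{equation}
This locates the threshold in all cases. The two sides coincide for the many-task model of \cite{AS} and for several others.

Other analyses of multi-task learning address the learning of a shared bias \cite{Baxter}, the risk of particular ridge estimators \cite{Solnon}, or the limits of adaptation \cite{HK}. Here the prior is known, every estimator is allowed, and the issue is the leading constant in the error on one chosen task. Obtaining it requires control of how fast a log-concave law changes when one coordinate is shifted. The perimeter bound $\int|\nabla q|=O(N)$ for isotropic log-concave densities on $\R^N$ (see \cite{EGT}) loses a factor $\sqrt N$ for this purpose, and it does not distinguish well observed directions from noisy ones. We use instead moment maps \cite{CK,Klartag,Letwin,ChenK} and stochastic localization \cite{Eldan,LV}.

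Sec.~\ref{s:setup} bounds the Bayes error in terms of this sensitivity to shifts. Sec.~\ref{s:bound} estimates the sensitivity for any bounded kernel and any sample sizes. In Sec.~\ref{s:results} we construct priors with nonlinear transfer, prove (\ref{main}) as Theorem~\ref{t:main}, and evaluate it for many-task models.

\section{Log-concave priors and Bayes error}
\label{s:setup}

There are $n_\tau$ examples for task $\tau=1,\dots,T$, and $n$ in total. Example $\ell$ belongs to task $\tau_\ell$ and has input $x_\ell$ drawn independently from a fixed distribution. Its output $y_\ell$ is $f_{\tau_\ell}(x_\ell)$ plus independent Gaussian noise of variance $\sigma^2>0$. Angle brackets denote averages over an input. We fix a kernel
\[
C(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x'),\qquad C(x,x)\le\kappa,
\]
with orthonormal $\phi_i$ and $\lambda_1\ge\lambda_2\ge\dots>0$. The matrix $D$ is positive definite with unit diagonal.

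A prior on $f_\tau=\sum_i\theta_{i\tau}\phi_i$ is \emph{admissible} if every finite set of coefficients has a log-concave law with mean zero, coefficients with different $i$ are uncorrelated, and $\E\,\theta_{i\tau}\theta_{i\tau'}=\lambda_iD_{\tau\tau'}$. Thus $\E f_\tau(x)f_{\tau'}(x')=D_{\tau\tau'}C(x,x')$, as for the multi-task GP. The Bayes error on task 1 is
\[
\epsilon_1=\min_{\hat f}\E\langle(\hat f-f_1)^2\rangle
=\sum_i\E\Var(\theta_{i1}\mid{\rm data}).
\]
We write $\epsilon_1^0$ for the same quantity when only the $m$ examples of task 1 are used. The best multi-task gain is
\[
r=\inf_{\text{admissible priors}}\ \epsilon_1/\epsilon_1^0 .
\]

We use standard facts on log-concavity \cite{BGVV}. It is preserved by linear maps, conditioning, independent sums and weak limits, so coefficients and function values are jointly log-concave. A centred log-concave variable has $\E\zeta^4\le K(\E\zeta^2)^2$. If a law is a log-concave one multiplied by $e^{-t|z|^2/2}$, it obeys the Brascamp--Lieb inequality $\Var g\le t^{-1}\E|\nabla g|^2$ \cite{BL}. Throughout, $K$ denotes universal constants.

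For a pair $(\xi,z)\in\R\times\R^N$ with log-concave density $q$, define
\[
S(\xi|z)=\int\sup_\xi q(\xi,z)\,dz,\qquad e(\xi|z)=\E\Var(\xi|z),\qquad
v(\xi|z)=\min_{L\text{ affine}}\E(\xi-L(z))^2 .
\]
A unimodal density has variation equal to twice its supremum. So $2S$ is the total variation of $q$ in the direction $\xi$, and shifting $\xi$ by $s>0$ moves the law by at most $sS$ in total variation distance.

Now fix the inputs and an index $i$. Let $\psi_\ell=\phi_i(x_\ell)$ for examples of task 1, and $\psi_\ell=0$ otherwise. Put
\begin{equation}
\xi=\theta_{i1},\qquad z=(y-\xi\psi)/\sigma,\qquad S_i=S(\xi|z).
\label{Si}
\end{equation}
Thus $z$ is the data with the direct contribution of $\theta_{i1}$ removed. The next lemma is an argument of Ziv--Zakai type \cite{ZZ}; $Q$ is the standard Gaussian tail function.

\begin{lemma}\label{l:zz}
For every estimator $\hat\xi$ and every $a>0$, with the inputs also random,
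\[
\Pr\big(|\hat\xi-\theta_{i1}|\ge a\sigma/\sqrt m\big)\ \ge\
2Q(a)-\E\min\big(1,\,2a\sigma S_i/\sqrt m\big).
\]
\end{lemma}

\begin{proof}
Let $s=2a\sigma/\sqrt m$, and let $\pi(\xi,y)$ be the joint density given the inputs. For each $(\xi,y)$, either $\hat\xi(y)\ge\xi+s/2$ or $\hat\xi(y)\le(\xi+s)-s/2$. The conditional probability of an error of at least $s/2$ is therefore at least $\int\min\{\pi(\xi,y),\pi(\xi+s,y)\}$. This is one minus the total variation distance between $\pi$ and its shift.

In the variables $(\xi,z)$ the shift is $(s,-s\psi/\sigma)$. Its first component contributes at most $\min(1,sS_i)$ to the distance. Since $z$ contains independent standard Gaussian noise, the second contributes at most $1-2Q(s|\psi|/2\sigma)$. Average over the inputs, using $\E|\psi|^2=m$ and the convexity of $t\mapsto Q(\sqrt t)$.
\end{proof}

Because $\int_0^\infty4aQ(a)\,da=1$, each coefficient with $S_i\ll\sqrt m$ costs asymptotically at least $\sigma^2/m$, whatever the other tasks reveal.

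\section{Learning curve bound}
\label{s:bound}

We estimate $S_i$ in three steps: a variance inequality, a bound for exactly observed variables, and a bound that discounts noisy ones.

\subsection{A variance inequality}

\begin{lemma}\label{l:var}
Let $V,G$ be smooth on $\R^N$, with Hessians satisfying $\alpha I\preceq V''\preceq\beta I$ for some $\alpha,\beta>0$, and $\pm G''\preceq V''$. Under the law $\nu\propto e^{-V}$ there is an affine $L$ with $\E(G-L)^2\le4N$.
\end{lemma}

The estimate (\ref{tensor}) in the proof is of the same kind as the tensor estimate behind the recent proofs of the logarithmic Brunn--Minkowski inequality \cite{OpenAI,LSX,HZ}, and the sign of $P_1-P_2$ is used as in \cite{Letwin}. We claim no novelty for that method, and derive the form we need in full.

\begin{proof}
\emph{Moment map.} Translate $\nu$ to have mean zero. We need a smooth $\varphi$, with $I/\beta\preceq\varphi''\preceq I/\alpha$, whose gradient carries the law $\propto e^{-\varphi}$ to $\nu$. This is the moment map of \cite{CK}; the Hessian bounds can be obtained as follows.

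Functions satisfying these bounds weakly, with minimum value $0$ at the origin, form a convex set that is compact for locally uniform convergence. For $\varphi$ in this set let $\nabla\chi$ be the Brenier map from the law $\propto e^{-\varphi}$ to $\nu$. Caffarelli's theorem \cite{Caf} says that a Brenier map is $\sqrt{b/a}$-Lipschitz if the source potential has Hessian at most $bI$ and the target potential has Hessian at least $aI$. Applied to the map and its inverse, it gives $I/\beta\preceq\chi''\preceq I/\alpha$. Recentring $\chi$ at its minimum thus defines a self-map of our set, which is continuous by uniqueness of Brenier maps.

At a Schauder--Tychonoff fixed point, some translate of $\nabla\varphi$ carries $e^{-\varphi}$ to $\nu$. Both this translate and $\nabla\varphi$ have mean zero under $e^{-\varphi}$, so strict monotonicity forces the translation to vanish. Finally $\varphi$ solves
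\begin{equation}
\log\det\varphi''=V(\nabla\varphi)-\varphi+{\rm const},
\label{MA}
\end{equation}
and is smooth by interior regularity for the Monge--Amp\`ere equation \cite{Figalli}.

\emph{Two identities.} Write $z=\nabla\varphi(\tilde z)$. Regard the second and third derivatives $H_{ab}$ and $\Phi_{abc}$ of $\varphi$ as functions of $z$. Subscripts on scalar functions denote $z$-derivatives, and repeated indices are summed. The operator $\mathcal D_a=\partial/\partial\tilde z_a=H_{ab}\partial_b$ has adjoint $\mathcal D_a^*=z_a-\mathcal D_a$ in $L^2(\nu)$, and $[\mathcal D_b,\mathcal D_a^*]=H_{ab}$. For smooth compactly supported vector fields $\mathsf p,\mathsf q$ this gives
\begin{equation}
\E[(\mathcal D_a^*\mathsf p_a)(\mathcal D_b^*\mathsf q_b)]
=\E[(\mathcal D_b\mathsf p_a)(\mathcal D_a\mathsf q_b)+H_{ab}\mathsf p_a\mathsf q_b].
\label{comm}
\end{equation}
Let $Ag=\mathcal D_a^*g_a=z_ag_a-H_{ab}g_{ab}$. Differentiating (\ref{MA}) twice, as in \cite[Lemma 2.4]{Letwin}, yields $AH=H-HV''H-\Xi$. Here $\Xi_{ab}=\tr(H^{-1}\Phi_aH^{-1}\Phi_b)$ and $\Phi_a$ is the matrix $(\Phi_{abc})_{bc}$. Pairing with a smooth compactly supported symmetric matrix field $\mathsf M$ gives
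\begin{equation}
\E[\tr\mathsf M(HV''H+\Xi-H)+\Phi_{abc}\,\partial_c\mathsf M_{ab}]=0 .
\label{pair}
\end{equation}

\emph{Test functions.} Take $u\in C_c^\infty$, $w=(A-1)u$ and $F=Aw$. Direct differentiation gives
\begin{equation}
w_k=\mathcal D_a^*u_{ak}-u_{ab}\,\partial_kH_{ab},\qquad
\mathcal D_kw=\mathcal D_a^*(u_{ab}H_{bk}).
\label{dw}
\end{equation}
Hence, for every smooth $g$,
\begin{equation}
\E[gF]=\E[g_k\mathcal D_kw]=\E\tr(g''Hu''H).
\label{hess}
\end{equation}
The integrands below are invariant under linear changes of variables. We evaluate them, including all norms, in coordinates where $H=I$ and $u''={\rm diag}(\mu_a)$ at the point in question. Define $B_{ab}=\Phi_{abc}w_c$ and
\[
Y=\sum\mu_a^2V_{aa},\quad X=\sum\mu_a\Phi_{abc}u_{abc},\quad
P_1=\sum\mu_a^2\Phi_{abc}^2,\quad P_2=\sum\mu_a\mu_b\Phi_{abc}^2 .
\]
Apply (\ref{comm}) to $\mathsf p_a=u_{ac}H_{ck}$ and $\mathsf q_b=u_{bk}$, sum over $k$, and use (\ref{dw}). Also apply (\ref{pair}) to $\mathsf M=u''Hu''$. The results are
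\begin{align*}
\E[|u'''|^2+X+|u''|^2]&=\E[|w'|^2+\tr Bu''],\\
\E[Y+P_1+P_2+2X]&=\E|u''|^2 .
\end{align*}
Add twice the first to the second. By the symmetry of $\Phi$ and $u'''$,
\[
2|u'''|^2+4X+P_1+P_2
=2\sum\Big(u_{abc}+\frac{\mu_a+\mu_b+\mu_c}{3}\Phi_{abc}\Big)^2+\frac{P_1-P_2}{3}.
\]
This is nonnegative because $P_1-P_2=\frac12\sum(\mu_a-\mu_b)^2\Phi_{abc}^2$. Therefore
\[
\E Y\le\E[2|w'|^2+2\tr Bu''-|u''|^2]\le\E[2|w'|^2+|B|^2].
\]
Next, (\ref{pair}) with $\mathsf M_{ab}=w_aw_b$ gives $\E|B|^2\le\E[|w'|^2+2|B||w''|]$, so $\E|B|^2\le\E[2|w'|^2+4|w''|^2]$. Equation (\ref{comm}) with $\mathsf p=\mathsf q=w'$ gives $\E F^2=\E[|w''|^2+|w'|^2]$. Together these show
\begin{equation}
\E Y\le4\,\E F^2 .
\label{tensor}
\end{equation}

\emph{Duality.} Integration by parts gives $\E\tr HV''=\E\,\mathcal D_aV_a=\E\,z_aV_a=N$. Each diagonal entry of $G''$ is bounded in modulus by that of $V''$. So (\ref{hess}), Cauchy--Schwarz and (\ref{tensor}) imply
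\[
|\E[GF]|\le\E\sum V_{aa}|\mu_a|\le\sqrt{N\,\E Y}\le2\sqrt{N\,\E F^2}.
\]
The operator $A$ is the weighted Laplacian of the complete metric $H^{-1}$, so all its powers are essentially self-adjoint on $C_c^\infty$ \cite{Chernoff}. Thus $C_c^\infty$ is a core for $A(A-1)$, and the functions $F$ are dense in the orthogonal complement of its kernel. An element of the kernel is a limit in graph norm of functions $u\in C_c^\infty$. For these, (\ref{hess}) with $g=u$ gives $\E|u''|^2\to0$, so the limit is affine. Take $L$ to be the projection of $G$ onto the kernel.
\end{proof}

\subsection{Exact observations}

\begin{lemma}\label{l:exact}
If $(\xi,z)$ has a log-concave density on $\R\times\R^N$, $N\ge1$, then
\[
1/12\le S^2e\le2,\qquad S^2v\le192N .
\]
\end{lemma}

\begin{proof}
A density on $\R$ with supremum $b$ has variance at least $1/(12b^2)$. Applied to the conditional densities, this and Jensen's inequality give $S^2e\ge1/12$.

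For $s\ge0$ let $q^*(s,z)=\sup_\xi\min\{q(\xi,z),q(\xi+s,z)\}$. This is the decreasing rearrangement of $q(\cdot,z)$, and it is jointly log-concave. Hence $\Omega(s)=\int q^*(s,z)\,dz$ is a log-concave probability density with $\Omega(0)=S$. Its hazard rate is nondecreasing, so it is stochastically dominated by the exponential law of rate $S$. The level sets of $q(\cdot,z)$ are intervals around a mode. Predicting $\xi$ by that mode therefore gives $e\le\int s^2\Omega(s)\,ds\le2/S^2$.

For the last claim we may assume $q=e^{-W}$ with $W$ smooth and $\alpha I\preceq W''\preceq\beta I$. Indeed, convolving with a narrow Gaussian and multiplying by a wide one approximates any $q$ in $L^1$ and in covariance, and $S$, being a total variation, is lower semicontinuous. Put $t=S/2$ and
\[
V_\pm(z)=\min_\xi\,[W(\xi,z)\pm t\xi],\qquad
V=\tfrac12(V_++V_-),\qquad G=\tfrac12(V_+-V_-).
\]
The Hessians of $V_\pm$ are Schur complements of $W''$, so $V$ and $G$ satisfy the assumptions of Lemma~\ref{l:var}. The definitions also give the pointwise bound
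\begin{equation}
q(\xi,z)\le e^{-V(z)}\,e^{-|t\xi-G(z)|}.
\label{dom}
\end{equation}
Let $2s$ be the distance between the two minimizers at $z$. Since $q^*$ is log-concave and decreasing,
\[
e^{-V(z)}\le\sqrt{q^*(0,z)q^*(2s,z)}\,e^{ts}\le q^*(s,z)e^{ts}
\le q^*(0,z)+t\int_0^\infty q^*(s',z)e^{ts'}ds' .
\]
Hence $\int e^{-V}\le S+tS/(S-t)=4t$. With $L$ from Lemma~\ref{l:var}, integrating (\ref{dom}) gives
\[
t^2v\le\E(t\xi-L)^2\le\frac2t\int e^{-V}[2+(G-L)^2]\,dz\le8(2+4N)\le48N. \qedhere
\]
\end{proof}

\subsection{Noisy observations}

Applied directly to (\ref{Si}), Lemma~\ref{l:exact} would count all $n\ge m$ examples and give nothing. Most directions in data space carry little signal, however, and need not be counted.

\begin{lemma}\label{l:noisy}
Let $(\xi,\bar z)\in\R\times\R^n$ be centred and log-concave, with $\xi$ not constant. Let $z$ be $\bar z$ plus independent standard Gaussian noise. If $\omega_1\ge\omega_2\ge\dots$ are the eigenvalues of $\Cov(\bar z)$, continued by zeros, then for every $N\ge1$
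\[
S(\xi|z)^2\,v(\xi|z)\le KN\,[1+\omega_{N+1}\log(2n)] .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l:exact} we may take $N<n$. Write $(\xi,\bar z)$ as a linear image of an isotropic log-concave $U\in\R^k$, $k\le n+1$. We first reveal a weak observation $O_t=tU+B_t$, where $B_t$ is an independent Brownian motion and $t=1/(900\log4k)$. We claim that $A_t=\Cov(U|O_t)$ satisfies
\begin{equation}
\Pr(A_t\succeq I/2)\ge1/2 .
\label{loc}
\end{equation}

This is the usual covariance estimate of stochastic localization \cite{Eldan,LV}. One has $dA_s=\sum_a\Theta_a\,dW_a-A_s^2\,ds$, where $W$ is a Brownian motion and the matrices $\Theta_a$ are the slices of the third central moment tensor of the posterior. Letwin \cite{Letwin} proved that $\|\E[(b\cdot U)UU\T]\|_{\rm HS}^2\le8|b|^2$ for every isotropic log-concave $U$. So until $\|A_s-I\|$ first reaches $1/2$ we have $\sum_a\Theta_a^2\preceq8\|A_s\|^3I\preceq27I$.

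Let $\mathcal M$ be the martingale part, stopped at that time. The second derivative of $\tr e^{\mathcal M}$ in a symmetric direction $\Theta$ is at most $\tr e^{\mathcal M}\Theta^2$. It\^o's formula thus gives $\E\tr e^{\pm c\mathcal M_t}\le ke^{14c^2t}$. With $c=1/(112t)$ we get $\Pr(\|\mathcal M_t\|\ge1/4)\le2ke^{-1/(896t)}\le1/2$. The drift contributes at most $9t/4<1/4$, and (\ref{loc}) follows.

Now split $z=(z',z'')$, and likewise $\bar z$, along the first $N$ and the remaining eigenvectors of $\Cov(\bar z)$. On the event in (\ref{loc}), the covariance of $(\xi,z')$ given $O_t$ is at least half its prior value. Lemma~\ref{l:exact}, applied conditionally, gives
\begin{equation}
\E\Var(\xi|O_t,z')\ge v(\xi|z)/(KN).
\label{first}
\end{equation}

Given $(O_t,z')$, the law of $U$ is a log-concave one multiplied by $e^{-t|U|^2/2}$. By Brascamp--Lieb, $z''$ then satisfies a Poincar\'e inequality with constant $1+\omega_{N+1}/t$. We apply it to $g(z'')=\E[\xi|O_t,z]$, whose gradient is $\Cov(\xi,\bar z''|O_t,z)$. Brascamp--Lieb also gives $\Cov(\bar z''|O_t,z)\preceq I$, so $|\nabla g|^2\le\Var(\xi|O_t,z)$. By the law of total variance,
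\[
\E\Var(\xi|O_t,z')\le(2+\omega_{N+1}/t)\,\E\Var(\xi|O_t,z)
\le(2+\omega_{N+1}/t)\,e(\xi|z).
\]
Combine this with (\ref{first}) and $e\le2/S^2$.
\end{proof}

We can now return to the regression problem. No smoothness is needed yet.

\begin{theorem}\label{t:sens}
For every $M\ge1$, with probability at least $1-n\sum_{i>M}\lambda_i$ over the inputs,
\[
S_i^2\le K'\,MJ\log(2n)\,\frac{(D^{-1})_{11}}{\lambda_i}
\]
for all $i$ and all admissible priors. Here $J$ is defined in (\ref{hJ}) and $K'$ depends only on $\kappa$ and $\sigma$.
\end{theorem}

\begin{proof}
The noise-free outputs have covariance $\tilde D\circ\tilde C$, the entrywise product of $\tilde D=(D_{\tau_\ell\tau_{\ell'}})$ and $\tilde C=(C(x_\ell,x_{\ell'}))$. The nonzero eigenvalues of $\tilde D$ are those of $\Gamma^{1/2}D\Gamma^{1/2}$. For the $j$ that attains $J$, split $\tilde D=D'+D''$ with ${\rm rank}\,D'\le j$ and $0\preceq D''\preceq\delta_{j+1}I$. Split $\tilde C=C'+C''$ after the $M$th eigenfunction. Then
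\[
\tilde D\circ\tilde C=D'\circ C'+D''\circ C'+\tilde D\circ C''.
\]
The first term has rank at most $jM$. The second is at most $\kappa\delta_{j+1}I$, by the Schur product theorem. The third is positive semidefinite with expected trace $n\sum_{i>M}\lambda_i$, so it has norm at most one with the stated probability.

Subtracting $\xi\psi$ in (\ref{Si}) does not affect directions orthogonal to $\psi$. The minimax principle therefore gives $\omega_{N+1}\le(\kappa\delta_{j+1}+1)/\sigma^2$ for $N=jM+1$. Moreover, $z$ is linear in the noise and in the coefficients other than $\theta_{i1}$, so $v(\xi|z)\ge\lambda_i/(D^{-1})_{11}$. Lemma~\ref{l:noisy} completes the proof.
\end{proof}

For the Gaussian prior one has $S_i^2=1/(2\pi v)\le(D^{-1})_{11}/\lambda_i$. The factor $MJ\log(2n)$ thus bounds everything that nonlinear dependence can add.

\section{Results and discussion}
\label{s:results}

Let $d(t)=\#\{i:\lambda_i\ge1/t\}$. We call the kernel \emph{smooth with exponent} $p>0$ if
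\begin{equation}
d(t^a)/d(t)\to a^p\qquad(t\to\infty)\quad\text{for every }a>0 .
\label{smooth}
\end{equation}
The squared exponential kernel with Gaussian inputs has geometrically decaying eigenvalues in each coordinate \cite{Zhu}. It therefore satisfies (\ref{smooth}) with $p$ equal to the input dimension. Condition (\ref{smooth}) implies $d(2t)/d(t)\to1$. Iterating this, and summing over dyadic ranges of eigenvalues, gives
\begin{equation}
d(t)=t^{o(1)},\qquad\sum_{i>d(t)}\lambda_i=o(d(t)/t).
\label{tail}
\end{equation}

From now on the kernel is smooth, and it and $\sigma$ are fixed. We let $m\to\infty$. The quantities $T$, $D$ and $n_2,\dots,n_T$ may depend on $m$ in any way such that
\begin{equation}
n\le m^{O(1)},\qquad(D^{-1})_{11}=O(1).
\label{regime}
\end{equation}
The second condition keeps task 1 away from being a linear combination of the others. All error terms below are uniform over admissible priors.

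\subsection{A single task}

We first estimate coefficients from the examples of task 1 alone.

\begin{lemma}\label{l:own}
There are estimators $\hat\theta_i$, using only task 1, such that uniformly in $k\le d(m)$
\[
\sum_{i\le k}\E(\hat\theta_i-\theta_{i1})^2\le\frac{\sigma^2}{m}\,[k+o(d(m))].
\]
\end{lemma}

\begin{proof}
Let $\hat f_0$ be the posterior mean from the first $m_0=\lceil m/\log m\rceil$ examples. Put $V_0(x)=\E(f_1(x)-\hat f_0(x))^2\le\kappa$. Averaging $\phi_i(x_\ell)y_\ell$ over these examples estimates $\theta_{i1}$ with squared error at most $(\sigma^2+\kappa)/m_0$. Doing this for $i\le d(m)$ and using (\ref{tail}) shows that $\langle V_0\rangle\le m^{-1+o(1)}$.

Define $\hat\theta_i$ as $\langle\phi_i\hat f_0\rangle$ plus the average of $\phi_i(x_\ell)(y_\ell-\hat f_0(x_\ell))$ over the remaining examples. Given $f_1$ and $\hat f_0$ this is unbiased, and its mean squared error is at most $(\sigma^2+\langle\phi_i^2V_0\rangle)/(m-m_0)$.

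Fix $a<1$. Since $\phi_i^2\le\kappa/\lambda_i$, the term $\langle\phi_i^2V_0\rangle$ tends to zero uniformly for $i\le d(m^a)$. It is at most $\kappa$ for the other $(1-a^p+o(1))d(m)$ indices. Let $a\to1$.
\end{proof}

\subsection{Nonlinear transfer}

Next we construct a prior under which coefficients of task 1 can be read off from the other data, however weak the correlations are.

\begin{lemma}\label{l:transfer}
Let $b,M$ be positive integers with $bM\le h$. There is an admissible prior under which each $\theta_{i1}$, $2\le i\le M$, can be estimated with mean squared error $O(\lambda_i/b)$.
\end{lemma}

\begin{proof}
Write $D=RR\T$ with $R$ lower triangular and $R_{11}=1$. Set $\theta_{i\tau}=\sqrt{\lambda_i}\,(Rg_i)_\tau$ for vectors $g_i\in\R^T$, so that $\theta_{i1}=\sqrt{\lambda_i}\,g_{i1}$. The matrix $R\T\Gamma R$ has eigenvalues $\delta_a$; let $o_a$ be orthonormal eigenvectors. Take $g_1$ standard Gaussian and put $\eta_a=o_a\cdot g_1$.

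Choose disjoint sets $I_2,\dots,I_M\subset\{1,\dots,h\}$ of size $b$, and independent unit exponential variables $E_i$. For $2\le i\le M$ set
\[
\zeta_i=\frac12\sum_{a\in I_i}\eta_a^2+E_i,\qquad
g_{i1}=\frac{\zeta_i-b/2-1}{\sqrt{b/2+1}} .
\]
All remaining $g_{i\tau}$ are independent standard Gaussians. The $g_{i\tau}$ are then centred and uncorrelated, with unit variance. The density of $(\zeta_i,(\eta_a)_{a\in I_i})$ is proportional to $e^{-\zeta_i}$ on the convex region $\zeta_i\ge\frac12\sum\eta_a^2$. It is therefore log-concave, and the prior is admissible.

To estimate $\eta_a$ for $a\le h$, use
\[
\hat\eta_a=\sum_\ell w_{a\ell}\,\phi_1(x_\ell)y_\ell,\qquad
w_{a\ell}=\frac{(Ro_a)_{\tau_\ell}}{\sqrt{\lambda_1}\,\delta_a}.
\]
The eigenvector equation gives $\sum_\ell w_{a\ell}\theta_{1\tau_\ell}=\eta_a$ and $\sum_\ell w_{a\ell}^2=1/(\lambda_1\delta_a)=O(1/h)$. Hence
\[
\Delta_a=\hat\eta_a-\eta_a=\sum_\ell w_{a\ell}\,\varepsilon_\ell,\qquad
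\varepsilon_\ell=\phi_1(x_\ell)y_\ell-\theta_{1\tau_\ell}.
\]
Given the functions, the $\varepsilon_\ell$ are independent and centred. Their fourth moments are bounded, because $\phi_1$ is bounded and $f_\tau(x)$ is log-concave with variance at most $\kappa$. Expanding the fourth power gives $\|\Delta_a\|_4^2=O(1/h)$. By conditional independence and Cauchy--Schwarz,
\[
\E\Big(\sum_{a\in I_i}\eta_a\Delta_a\Big)^2
\le\sum_\ell\Big\|\sum_{a\in I_i}\eta_aw_{a\ell}\Big\|_4^2\,\|\varepsilon_\ell\|_4^2=O(b/h).
\]
So $\frac12\sum_{a\in I_i}\hat\eta_a^2$ estimates $\zeta_i$ with root mean squared error $O(1+\sqrt{b/h}+b/h)=O(1)$. Rescaling gives the claim.
\end{proof}

This explains why a Hirsch index appears. The relation between $g_{i1}$ and the $\eta_a$ has relative variance of order $1/b$, so a precise relation needs many directions in task space. Using it needs each of those directions to be measured to the same precision.

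\subsection{Asymptotic uselessness}

Putting the pieces together gives the main result.

\begin{theorem}\label{t:main}
Assume (\ref{smooth}) and (\ref{regime}). Uniformly over admissible priors,
\[
\epsilon_1^0=(1+o(1))\,\sigma^2d(m)/m .
\]
The best multi-task gain satisfies
\[
\Big(1-\frac{\log J}{\log m}\Big)_+^p-o(1)\ \le\ r\ \le\
\Big(1-\frac{\log h}{\log m}\Big)_+^p+o(1).
\]
In particular, $r\to1$ if and only if $\log h/\log m\to0$.
\end{theorem}

\begin{proof}
By passing to subsequences we may assume that $\log J/\log m\to a_J$ and $\log h/\log m\to a_h$.

\emph{Lower bound.} Suppose $a_J<1$; otherwise there is nothing to prove. Use Theorem~\ref{t:sens} with $M=d(mn)=m^{o(1)}$. By (\ref{tail}) its conclusion holds with probability tending to one, and reads $S_i^2\le m^{a_J+o(1)}/\lambda_i$.

Fix $0<a<1-a_J$. On that event $S_i/\sqrt m\to0$ uniformly for $i\le d(m^a)$. By Lemma~\ref{l:zz} and Fatou's lemma, each of these coefficients contributes at least $(1-o(1))\sigma^2/m$ to $\epsilon_1$. Using (\ref{smooth}) and letting $a\to1-a_J$, we get
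\begin{equation}
\epsilon_1\ge[(1-a_J)^p-o(1)]\,\sigma^2d(m)/m .
\label{lower}
\end{equation}

\emph{Single task.} With $T=1$ we have $J=1$, so (\ref{lower}) gives the lower bound on $\epsilon_1^0$. Lemma~\ref{l:own} with $k=d(m)$, together with (\ref{tail}), gives the upper bound. Dividing (\ref{lower}) by $\epsilon_1^0$ proves the lower bound on $r$.

\emph{Upper bound.} Since $r\le1$, we may suppose $a_h>0$. Take the prior of Lemma~\ref{l:transfer} with $M=d(m)$ and $b=\lfloor\min(h,m)/M\rfloor$, and put $k=d(m/b)$. Then $m/b\to\infty$ and $k/d(m)\to(1-a_h)_+^p$. Estimate $\theta_{i1}$ by Lemma~\ref{l:own} for $i\le k$, by Lemma~\ref{l:transfer} for $k<i\le M$, and by zero otherwise. This gives
\[
\epsilon_1\le\frac{\sigma^2}{m}[k+o(d(m))]+O(1/b)\sum_{i>k}\lambda_i+\sum_{i>M}\lambda_i .
\]
By (\ref{tail}) the last two terms are $o(d(m)/m)$, as required. The final statement follows from $J\le h(h+2)$.
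\end{proof}

Since $h\le T$, a fixed number of auxiliary tasks is asymptotically useless under every admissible prior, even when they have polynomially more data than task 1. The same holds for $T=m^{o(1)}$. For the Gaussian prior, the bound on $S_i$ noted after Theorem~\ref{t:sens} gives (\ref{lower}) with $a_J$ replaced by zero. So the prediction of \cite{AS} holds for any number of Gaussian tasks, and all gain above the threshold is due to nonlinear dependence.

\subsection{Many tasks}

The two sides of Theorem~\ref{t:main} agree whenever $J\le h\,m^{o(1)}$. We give three cases in which the gain is determined exactly.

\emph{Equicorrelated tasks.} As in \cite{AS}, let all off-diagonal entries of $D$ equal a fixed $\rho\in[0,1)$. Give each auxiliary task $\bar n\ge1$ examples. Then $\Gamma^{1/2}D\Gamma^{1/2}$ is $(1-\rho)\Gamma$ plus a positive semidefinite matrix of rank at most one. Hence $\delta_3\le\bar n$ and $\delta_{T-1}\ge(1-\rho)\bar n$. Both $h$ and $J$ are of order $\min(T,\bar n)$, and
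\[
r=\Big(1-\frac{\log\min(T,\bar n)}{\log m}\Big)_+^p+o(1).
\]
The correlation $\rho$ has dropped out. Neither many tasks with few examples nor few tasks with many examples can help. For the one-dimensional squared exponential kernel with Gaussian inputs, $\sqrt m$ tasks with $\sqrt m$ examples each can halve the error, and no admissible prior does asymptotically better.

\emph{Equal sample sizes.} Let every task have $m$ examples, and let $D\succeq\gamma I$ for a fixed $\gamma>0$, with $D$ otherwise arbitrary. Then $J\le T$ and $h\ge\min(T,\lfloor\gamma m\rfloor)$, so
\[
r=(1-\log T/\log m)_+^p+o(1).
\]
Improving the \emph{order} of the error is therefore possible exactly when $T\ge m^{1-o(1)}$.

\emph{Collective learning.} Take $k$ mutually uncorrelated clusters of $l$ tasks each, with fixed correlation $\rho\in(0,1)$ inside a cluster. Give each auxiliary task a single example. The same rank-one comparison gives $\delta_k\ge\rho l$, $\delta_3\le l$ and $\delta_{k+2}\le1$. Hence
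\[
r=(1-\log\min(k,l)/\log m)_+^p+o(1).
\]
Under a GP prior, learning the cluster means collectively has no effect on the leading error. Under a log-concave prior it can, provided there are many clusters and each is large.

\section{Conclusion}

Asymptotic uselessness of multi-task learning for smooth functions does not depend on Gaussianity. With polynomially many examples in total, and task 1 not nearly a linear combination of the others, it holds for all log-concave priors precisely when the Hirsch index of $\Gamma^{1/2}D\Gamma^{1/2}$ is subpolynomial. Below this threshold, a prior with the given covariance must fail to be log-concave if it is to change the leading error. Above it, log-concave priors suffice, and we found their best gain exactly for equicorrelated tasks, for equal sample sizes and for clustered tasks.

Two questions are left open. For general spectra, $J$ can be of order $h^2$; Theorem~\ref{t:main} then locates the threshold but only brackets the gain. We conjecture that the expression involving $h$ is always the right one. This would follow if the product $N\omega_{N+1}$ in Lemma~\ref{l:noisy} could be replaced by a sum. For rough kernels, Theorem~\ref{t:sens} and Lemma~\ref{l:transfer} remain valid, but the factor $M$ is polynomial in $m$ and we have not determined the best gain.

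\end{document}
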